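# A Short Proof of Asymptotic Normality for Least Squares in the Ramp Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Martin, and Wooldridge (2023) state that the nonlinear least squares estimator of the ramp model is asymptotically normal with a particular sandwich variance, whether or not the model is correctly specified. We give an elementary proof of asymptotic normality that rounds the estimator to a geometric grid and sums variances over the grid. It uses no empirical process theory and no preliminary rate of convergence. The theorem as stated is false for some misspecified models. We characterize the cases in which it is true, and our proof covers all of them. The same proof gives the corrected variance.

## 1 Introduction

A linear model for a binary outcome can produce probabilities below zero or above one. Clipping the index at those bounds gives the ramp model studied by Horrace and Oaxaca (2006). Chen, Martin, and Wooldridge (2023), henceforth CMW, estimate this model by nonlinear least squares (NLS). Their main result, Theorem 2, gives the limiting normal distribution of the estimator, and it is retained in the December 2026 revision of their paper. The difficulty is that the objective function is neither smooth nor convex.

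Existing arguments handle this difficulty by bounding the fluctuations of the sample objective, or its score, over a continuum of parameter values. CMW invoke Newey and McFadden (1994, Theorem 7.1), which takes such a bound as a hypothesis. They argue for it from differentiability at a fixed sample size, which does not give the required uniformity. The shortest complete route we know is van der Vaart (1998, Theorem 5.23), from which our Theorem 1 can also be deduced. Its proof rests on bracketing entropy, a maximal inequality obtained by chaining, and a separate theorem on rates of convergence. Hahn, Banerjee, and Sen (2025) likewise use empirical processes for piecewise linear regression. Hjort and Pollard (1993) avoid this machinery, but they need a convex objective.

In the present paper we use the fact that every kink of the NLS objective is concave. Moving an interior minimizer by a distance $r$ therefore raises the objective by at most a multiple of $r^2$. This lets us round the estimator to a countable grid, and the grid can be so sparse that the relevant variances are summable. Fluctuations between grid points never have to be bounded.

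Several ingredients are borrowed. Discretizing an estimator is a device of Le Cam (1960). The pointwise variance calculation and the final completion of a square are standard, and both appear in Hjort and Pollard (1993). The closest precedent is Huber (1967, Lemma 3), who applies Chebyshev's inequality over a geometric partition. Huber must also control the oscillation of the score within each cell, under conditions that CMW do not assume. Rounding the minimizer removes that step.

The CMW theorem cannot be proved exactly as written, because its variance formula can fail under misspecification. We show that its conclusion holds *if and only if* the matrix that CMW identify as the population Hessian really is the Hessian. Our proof covers all of those cases, including every correctly specified model, with no extra moment or density conditions. Chetverikov, Sørensen, and Honoré (2026) find a related problem with Hessian formulas for censored panel data.

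Section 2 sets out the model, and Section 3 states the normality result. Section 4 determines when the CMW variance is correct, Section 5 gives a counterexample, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Ramp Model and the NLS Estimator

Let $(y_i,x_i)$, $i=1,2,\dots$, be i.i.d., where $y_i\in\{0,1\}$ and $x_i$ is a $1\times K$ vector whose first element is one. The ramp function is $R(v)=\min\{1,\max\{0,v\}\}$. For $\beta\in\mathbb R^K$, define
$$
m_i(\beta)=\big(y_i-R(x_i\beta)\big)^2,\qquad Q(\beta)=E[m_i(\beta)],\qquad Q_N(\beta)=\frac1N\sum_{i=1}^N m_i(\beta).
$$
The NLS estimator $\hat\beta$ is any measurable minimizer of $Q_N$ over a set $\mathcal B$, and $\beta_o$ minimizes $Q$ over $\mathcal B$. Write $z_i=x_i\beta_o$ and
$$
s_i=-x_i'(y_i-z_i)1\{0<z_i<1\},\qquad \Omega=E[s_is_i'],\qquad A=E\big[x_i'x_i1\{0<z_i<1\}\big].
$$
The assumptions of CMW are the following.

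- **(A1)** $\mathcal B$ is compact, and $\beta_o$ is an interior point and the unique minimizer of $Q$ over $\mathcal B$.
- **(A2)** $M\equiv E\|x_i\|^2<\infty$.
- **(A3)** $A$ is positive definite.
- **(A4)** $P(z_i\in\{0,1\})=0$.

CMW obtain (A4) by requiring a continuous regressor with a nonzero coefficient and maintaining that the index is continuous. The conclusion of their Theorem 2 is
$$
\sqrt N(\hat\beta-\beta_o)\Rightarrow \mathcal N(0,A^{-1}\Omega A^{-1}). \tag{2.1}
$$

Our arguments start from an identity. Let $\psi(v)=2\int_0^vR(u)\,du$. Checking the ranges $v\le0$, $0<v<1$, and $v\ge1$ shows that, for $y\in\{0,1\}$,
$$
\big(y-R(v)\big)^2=1-v+\psi(v)-|v+y-1|. \tag{2.2}
$$
Thus the loss is a continuously differentiable function minus an absolute value. We write $d_i=z_i+y_i-1$ for the signed distance from the index to the kink.

The left side of (2.2) is 2-Lipschitz in $v$. On the right side, $\psi'=2R$ is 2-Lipschitz and the absolute value is convex. Hence, for all $\beta$ and $h$,
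$$
|m_i(\beta+h)-m_i(\beta)|\le2\|x_i\|\|h\|, \tag{2.3}
$$
$$
m_i(\beta+h)+m_i(\beta-h)-2m_i(\beta)\le2\|x_i\|^2\|h\|^2. \tag{2.4}
$$

## 3 Asymptotic Normality of the NLS Estimator

The limiting variance depends on the curvature of $Q$, that is, on the symmetric matrix $H$ in the expansion
$$
Q(\beta_o+h)-Q(\beta_o)=h'Hh+o(\|h\|^2)\qquad\text{as }h\to0. \tag{3.1}
$$
Let $S_N=N^{-1/2}\sum_{i=1}^Ns_i$. The following theorem allows for misspecification.

**Theorem 1.** *Suppose that (A1) and (A2) hold and that (3.1) holds with $H$ positive definite. Then*
$$
\sqrt N(\hat\beta-\beta_o)=-H^{-1}S_N+o_p(1)\Rightarrow\mathcal N(0,H^{-1}\Omega H^{-1}).
$$

The proof, in the Appendix, does not depend on the later sections.

Just before their theorem, in their equation (4.4), CMW assert that the Hessian of $Q$ is $A$, up to the usual factor of two. This amounts to (3.1) with $H=A$. If that assertion is read as a hypothesis, their theorem is the case $H=A$ of Theorem 1. It does not, however, follow from (A1)–(A4).

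## 4 When Is the Sandwich Variance Correct?

The matrix $A$ comes from differentiating the score inside the expectation. But the score jumps when an observation crosses its kink, and these jumps can add to the derivative of its mean. The next theorem gives the exact scope of (2.1). We write $v^+=\max\{v,0\}$.

**Theorem 2.** *Suppose that (A1)–(A3) hold.*

*(i) The limit (2.1) holds if and only if (3.1) holds with $H=A$.*

*(ii) Under (A4), both are equivalent to*
$$
E\big[(r\|x_i\|-|d_i|)^+\big]=o(r^2)\qquad\text{as }r\downarrow0. \tag{4.1}
$$

*(iii) Under (A4), condition (4.1) holds if $E[y_i|x_i]=R(x_i\beta_o)$. More generally, it holds if $P(y_i=1|x_i)\le C|z_i|$ and $P(y_i=0|x_i)\le C|z_i-1|$ for some constant $C$.*

Condition (4.1) says that successes are rare where the index is near zero, and failures are rare where it is near one.

When the index has a conditional density, the missing term can be computed. Suppose $K\ge2$ and $\beta_{Ko}\neq0$, and let $w_i=(y_i,x_{i1},\dots,x_{i,K-1})$. With $e_j$ denoting the $j$th unit vector, put $x_i^*=x_i-(d_i/\beta_{Ko})e_K'$. This is $x_i$ with its last element moved so that the index lies at the kink, and it is a function of $w_i$.

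**Theorem 3.** *Suppose that (A2) holds, and let $\beta_o$ be any point with $E[s_i]=0$ and $\beta_{Ko}\ne0$. Suppose that, given $w_i$, the variable $d_i$ has a density $f(\cdot|w_i)$ that is continuous at zero and bounded by a nonrandom constant. Then (3.1) holds with*
$$
H=A-E\big[f(0|w_i)\,x_i^{*\prime}x_i^*\big]. \tag{4.2}
$$

The condition $E[s_i]=0$ follows from (A1) and (A2), as the proof of Theorem 1 shows.

## 5 An Example with a Misspecified Response Probability

Let $x=(1,x_2)$ with $x_2\sim\mathrm{Uniform}(-2,2)$. Put $c=\max\{-1,\min\{x_2,1\}\}$ and
$$
P(y=1|x)=p(x)=\frac12+\frac5{24}(3c-c^3).
$$
This response probability is nondecreasing in $x_2$ and rises from $1/12$ to $11/12$.

Take $\beta_o=(1/2,1/2)'$. The index lies in $(0,1)$ exactly when $|x_2|<1$. On that interval $p(x)-x\beta_o=(3x_2-5x_2^3)/24$, which is orthogonal to $1$ and to $x_2$. Hence $E[s_i]=0$.

The index is uniform on $(-1/2,3/2)$ and $P(y=1)=1/2$, so $f(0|w_i)=1/12$ for both values of $y_i$. Also $x_i^*=(1,1-2y_i)$, so $E[x_i^{*\prime}x_i^*]=I$. Theorem 3 gives
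$$
A=\begin{pmatrix}1/2&0\\0&1/6\end{pmatrix},\qquad H=A-\frac1{12}I=\begin{pmatrix}5/12&0\\0&1/12\end{pmatrix}.
$$
Because $H$ is positive definite, $\beta_o$ uniquely minimizes $Q$ over a small closed ball $\mathcal B$ centered at $\beta_o$. Every assumption of CMW then holds.

By Theorem 1, the asymptotic variance of the slope estimator is $144\,\Omega_{22}$, where $\Omega_{22}>0$. Formula (2.1) gives $36\,\Omega_{22}$. A nominal 95% confidence interval based on (2.1) therefore has limiting coverage of about 67%.

The small parameter space is not essential. Given any compact $\mathcal B$ with $\beta_o$ in its interior, replace $p(x)$ by $(1-\lambda)R(x\beta_o)+\lambda p(x)$. The difference $Q(\beta)-Q(\beta_o)$ is affine in $\lambda$ and bounded. On the punctured small ball it is positive at both $\lambda=0$ and $\lambda=1$. On the rest of $\mathcal B$ it is bounded away from zero at $\lambda=0$. So (A1) holds for small $\lambda>0$, while $H=A-(\lambda/12)I\neq A$.

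## 6 Implications for Empirical Research

When the ramp model is correctly specified, the CMW limit distribution is valid under their assumptions. When the ramp is only an approximation, the sandwich formula need not protect against misspecification. In the setting of Theorem 3, the first diagonal element of $A-H$ is $E[f(0|w_i)]$, so (2.1) fails whenever this number is positive. That is the typical situation if the true model is a probit or logit and the index has positive density at zero or one. Provided $H$ is positive definite, NLS remains asymptotically normal, and standard errors should be based on $H^{-1}\Omega H^{-1}$.

## Appendix

### Proof of Theorem 1

*Preliminaries.* By the law of large numbers, $Q_N-Q\to0$ in probability at each point. By (2.3), it has a Lipschitz constant that is $O_p(1)$. Covering $\mathcal B$ by finitely many small balls shows that the convergence is uniform on $\mathcal B$. Since $Q$ is continuous, (A1) gives $\hat\beta\overset p\to\beta_o$.

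By (A1), (2.2), and dominated convergence,
$$
0\le\lim_{r\downarrow0}\frac{Q(\beta_o+re_1)+Q(\beta_o-re_1)-2Q(\beta_o)}{r}=-2P(d_i=0).
$$
So $m_i$ is almost surely differentiable at $\beta_o$, with gradient $2s_i$. By (2.3) and dominated convergence, $2E[s_i]=\nabla Q(\beta_o)=0$. Since $\|s_i\|\le\|x_i\|$, the central limit theorem gives $S_N\Rightarrow\mathcal N(0,\Omega)$.

Put $\hat t=\sqrt N(\hat\beta-\beta_o)$, which is $o_p(\sqrt N)$. For $t\in\mathbb R^K$, define
$$
L_N(t)=N\big[Q_N(\beta_o+t/\sqrt N)-Q_N(\beta_o)\big],\qquad g_N(t)=N\big[Q(\beta_o+t/\sqrt N)-Q(\beta_o)\big],
$$
and let $Z_N(t)=L_N(t)-g_N(t)-2t'S_N$.

*Step 1: The remainder is small on a grid.* Fix $\varepsilon\in(0,1)$. Choose a finite set $F$ of nonzero vectors that comes within $\varepsilon/2$ of every point of the closed unit ball, and let $T=\bigcup_{j\ge0}2^jF$. Summing a geometric series gives $\sum_{t\in T}\|t\|^{-2}<\infty$. For each $t\in\mathbb R^K$ there is a $j\ge0$ with $\|t\|\le2^j\le2(1+\|t\|)$. Hence there is a point $\pi(t)\in T$ with
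$$
\|\pi(t)-t\|\le\varepsilon(1+\|t\|).
$$
We take the first such point in a fixed enumeration of $T$.

For fixed $t$, we have $Z_N(t)=N^{-1/2}\sum_i(\xi_{Ni}-E\xi_{Ni})$, where
$$
\xi_{Ni}=\sqrt N\big[m_i(\beta_o+t/\sqrt N)-m_i(\beta_o)\big]-2t's_i.
$$
Here $\xi_{N1}\to0$ almost surely, and $|\xi_{N1}|\le4\|x_1\|\|t\|$ by (2.3). Therefore $E[Z_N(t)^2]=\mathrm{Var}(\xi_{N1})$ tends to zero and never exceeds $16M\|t\|^2$.

Set $\eta_N^2=\sum_{t\in T}Z_N(t)^2/\|t\|^4$. The expectation of each term tends to zero and is at most $16M\|t\|^{-2}$, which is summable over $T$. By dominated convergence, $E[\eta_N^2]\to0$. Thus
$$
|Z_N(t)|\le\eta_N\|t\|^2\quad\text{for all }t\in T,\qquad\eta_N=o_p(1). \tag{A.1}
$$

*Step 2: Rounding costs little.* Let $a=\pi(\hat t)$ and $M_N=N^{-1}\sum_i\|x_i\|^2=M+o_p(1)$. By (2.4),
$$
L_N(a)+L_N(2\hat t-a)\le2L_N(\hat t)+2M_N\|a-\hat t\|^2.
$$
Let $b$ be any random vector that is $o_p(\sqrt N)$. Because $\beta_o$ is interior, both $b$ and $2\hat t-a$ lie in $\sqrt N(\mathcal B-\beta_o)$ with probability approaching one. On that event $2L_N(\hat t)\le L_N(b)+L_N(2\hat t-a)$, because $\hat t$ minimizes $L_N$ over this set. So, with probability approaching one,
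$$
L_N(a)\le L_N(b)+2M_N\varepsilon^2(1+\|\hat t\|)^2. \tag{A.2}
$$

*Step 3: Complete the square.* Let $\tilde t=-H^{-1}S_N=O_p(1)$, $b=\pi(\tilde t)$, and $W=1+\|\hat t\|+\|\tilde t\|$. Both $a$ and $b$ belong to $T$ and have norm at most $2W=o_p(\sqrt N)$. By (3.1) and (A.1), for $t\in\{a,b\}$,
$$
L_N(t)=t'Ht+2t'S_N+o_p(1)W^2=(t-\tilde t)'H(t-\tilde t)-\tilde t'H\tilde t+o_p(1)W^2.
$$
Substitute this into (A.2) and use $\|b-\tilde t\|\le\varepsilon W$. With $\lambda_{\min}$ and $\lambda_{\max}$ the extreme eigenvalues of $H$, we obtain
$$
\lambda_{\min}\|a-\tilde t\|^2\le\big[(\lambda_{\max}+2M)\varepsilon^2+o_p(1)\big]W^2.
$$
Since $\|a-\hat t\|\le\varepsilon W$, it follows that $\|\hat t-\tilde t\|/W\le C\varepsilon+o_p(1)$, where $C$ depends only on $H$ and $M$. The left side does not depend on $\varepsilon$, so it is $o_p(1)$. Hence
$$
\|\hat t-\tilde t\|\le o_p(1)\big(1+2\|\tilde t\|+\|\hat t-\tilde t\|\big).
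$$
Because $\tilde t=O_p(1)$, this gives $\hat t-\tilde t=o_p(1)$. ∎

### Proof of Theorem 2

*Part (i).* Sufficiency is Theorem 1. For necessity we adapt the familiar uniqueness argument for monotone transport maps (see Brenier, 1991).

Suppose that (2.1) holds, and put $\tilde t=-A^{-1}S_N$. Then $\hat t$ and $\tilde t$ have the same normal limit. This limit is nondegenerate, by (A3) and because $y_i\ne z_i$ when $0<z_i<1$.

By (2.4) and continuity, $M\|t\|^2-g_N(t)$ is convex. By (A1) and (2.4), $0\le g_N(t)\le2M\|t\|^2$ for each $t$ and all large $N$. A pointwise bounded sequence of finite convex functions on $\mathbb R^K$ has a subsequence that converges uniformly on bounded sets (Rockafellar, 1970, Theorem 10.9). Using tightness as well, every subsequence has a further subsequence along which

- $g_N\to g$ uniformly on bounded sets, where $g$ is continuous and $0\le g(t)\le2M\|t\|^2$;
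- $(\hat t,\tilde t)\Rightarrow(X,Y)$, where $X$ and $Y$ are each $\mathcal N(0,A^{-1}\Omega A^{-1})$.

We work along such a subsequence. The proofs of (A.1) and (A.2) did not use (3.1). For fixed $\tau\in\mathbb R^K$, with $a=\pi(\hat t)$ and $b=\pi(\tau)$, they give
$$
g(a)-2a'A\tilde t\le g(b)-2b'A\tilde t+2M\varepsilon^2(1+\|\hat t\|)^2+o_p(1).
$$
The vectors $\hat t$ and $\tilde t$ are tight, $g$ is uniformly continuous on bounded sets, and $\varepsilon$ is arbitrary. Therefore $g(\hat t)-2\hat t'A\tilde t\le g(\tau)-2\tau'A\tilde t+o_p(1)$. Passing to the limit for rational $\tau$ and using continuity, we have almost surely
$$
g(X)-2X'AY\le g(\tau)-2\tau'AY\qquad\text{for all }\tau. \tag{A.3}
$$
Set $\tau=Y$ and take expectations. Since $X$ and $Y$ have the same law, we get $E[X'AY]\ge E[Y'AY]=E[X'AX]$. Thus $E[(X-Y)'A(X-Y)]\le0$, and $X=Y$ almost surely.

Put $\Delta(t)=g(t)-t'At$. Because $Y$ has full support, (A.3) now gives
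$$
\Delta(t)-\Delta(\tau)\le(t-\tau)'A(t-\tau)\qquad\text{for all }t,\tau.
$$
Interchanging $t$ and $\tau$ shows that $\Delta$ has zero derivative everywhere. Hence $\Delta\equiv\Delta(0)=0$.

It follows that $g_N(t)\to t'At$ uniformly on the unit ball along the whole sequence. Taking $N=\lfloor\|h\|^{-2}\rfloor$ and $t=\sqrt Nh$ gives (3.1) with $H=A$.

*Part (ii).* We expand the two nonlinear terms in (2.2). First,
$$
\psi(z_i+x_ih)-\psi(z_i)-\psi'(z_i)x_ih=(x_ih)^21\{0<z_i<1\}
$$
whenever $\|x_i\|\|h\|$ is less than the distance from $z_i$ to $\{0,1\}$. Both sides always lie in $[0,\|x_i\|^2\|h\|^2]$. By (A4) and dominated convergence, their expectations differ by $o(\|h\|^2)$.

Second, for $d_i\ne0$,
$$
|d_i+x_ih|-|d_i|-\operatorname{sign}(d_i)x_ih=2k_i(h),\qquad k_i(h)\equiv|d_i+x_ih|\,1\{d_i(d_i+x_ih)<0\}.
$$
The linear terms in the expansion of $m_i$ add up to $2h's_i$, which has mean zero. Therefore
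$$
Q(\beta_o+h)-Q(\beta_o)=h'Ah-2E[k_i(h)]+o(\|h\|^2). \tag{A.4}
$$
Now $k_i\ge0$ and $k_i(h)+k_i(-h)=(|x_ih|-|d_i|)^+$ almost surely. So (3.1) holds with $H=A$ if and only if $E[(|x_ih|-|d_i|)^+]=o(\|h\|^2)$. This follows from (4.1) because $|x_ih|\le\|x_i\|\|h\|$. It implies (4.1) because
$$
(r\|x_i\|-|d_i|)^+\le\sum_{j=1}^K\big(\sqrt K\,r|x_ie_j|-|d_i|\big)^+.
$$

*Part (iii).* A correctly specified model satisfies the stated bounds with $C=1$. Under those bounds,
$$
E\big[(r\|x_i\|-|d_i|)^+\,\big|\,x_i\big]\le C\sum_{j=0}^1|z_i-j|\,\big(r\|x_i\|-|z_i-j|\big)^+\le Cr^2\|x_i\|^2\sum_{j=0}^11\{|z_i-j|<r\|x_i\|\}.
$$
The expectation of the right side is $o(r^2)$ by (A2), (A4), and dominated convergence. ∎

### Proof of Theorem 3

The density assumption implies (A4). The derivation of (A.4) used only (A2), (A4), and $E[s_i]=0$, so it applies here.

Let $\kappa=1+h_K/\beta_{Ko}$, and take $h$ small enough that $\kappa\ge1/2$. Then $d_i+x_ih=\kappa d_i+x_i^*h$. Hence $k_i(h)$ vanishes unless $d_i$ lies between $0$ and $-x_i^*h/\kappa$. Substituting $d_i=-v\,x_i^*h/\kappa$ gives
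$$
2E[k_i(h)|w_i]=\frac{(x_i^*h)^2}{\kappa}\int_0^12(1-v)\,f\big(-v\,x_i^*h/\kappa\,\big|\,w_i\big)\,dv.
$$
Subtract $f(0|w_i)(x_i^*h)^2$ and divide by $\|h\|^2$. The result tends to zero as $h\to0$. It is bounded in absolute value by a constant times $\|x_i^*\|^2$, which is integrable by (A2). Dominated convergence gives
$$
2E[k_i(h)]=h'E\big[f(0|w_i)\,x_i^{*\prime}x_i^*\big]h+o(\|h\|^2),
$$
and (4.2) follows from (A.4). ∎
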